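# SHARP SAMPLE SIZE BOUNDS FOR FLOOD CONTROL RESERVOIR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the flood control model of Prékopa and Szántai, the reliability of a system of $n$ reservoirs is computed from sampled floods. We determine how large the sample must be. Let $L$ be the number of orderings of the sites compatible with the flow. Suppose that $n\ge 36$, that every site may receive inflow, and that the distribution is arbitrary. Then on every river system a sample of order $(n+\log L)/\varepsilon^2$ is necessary and sufficient to estimate the reliabilities of all designs within a small $\varepsilon$. If step functions are admitted as costs, the same order is necessary and sufficient to find a design of at most optimal cost that misses a fixed reliability level $p\ge0.8$ by at most $\varepsilon$.

The quantity $n+\log L$ ranges from $n$ to order $n\log n$. For simulation with a common sample of size $N$, logconcavity does not remove the logarithm. With independent, identically distributed normal or gamma inflows, we construct large trees on which the expected uniform error has the largest possible order, $\min\{1,\sqrt{n\log n/N}\}$.

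**Keywords:** Stochastic Programming, Simulation, Vapnik–Chervonenkis Dimension, Linear Extensions.

## 1 Formulation of the problem

We work with the model of PRÉKOPA and SZÁNTAI [14]. Let $T$ be the set of the $n$ reservoir sites of a river tree, and write $u\prec v$ if $u$ lies downstream of $v$. The last reservoir $o$ is the least element of $T$.

A *flood* is a vector $x\in\mathbb R^T$, where $x_v$ is the input that meets its first reservoir at $v$. A *design* is a vector $K\ge0$ of capacities. The overflow of site $v$ is

$$w_v=\Big(x_v+\sum_u w_u-K_v\Big)^+, \tag{1.1}$$

where $u$ runs over the sites immediately upstream of $v$. The design *retains* the flood if $w_o=0$.

Call $S\subseteq T$ an *ideal* if $v\in S$ and $u\prec v$ imply $u\in S$. Put $x(S)=\sum_{v\in S}x_v$. Induction in (1.1) shows that $w_o$ is the maximum of $x(S)-K(S)$ over all ideals, the empty one included. Thus retention means that

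$$x(S)\le K(S)\quad\text{for every ideal } S. \tag{1.2}$$

We take (1.2) as the definition of retention on any finite partially ordered set $T$ with a least element, and call such a set a *system*. This includes rivers with controlled bifurcations. For probability vectors, (1.2) is the stochastic order on $T$.

For a random flood, let $h(K)$ be the probability of (1.2). The design problem of [14], without the penalty term, is

$$\text{minimize }\sum_{v\in T}c_v(K_v)\quad\text{subject to}\quad h(K)\ge p,\quad 0\le K_v\le V_v\ \ (v\in T). \tag{1.3}$$

We allow all nondecreasing, left continuous costs $c_v$. An *$\varepsilon$-solution* is a design within the bounds that has $h(K)\ge p-\varepsilon$ and costs no more than the optimal value of (1.3).

In [14] problems with five reservoirs were solved by replacing $h(K)$ with $h_N(K)$, the fraction of $N$ independent floods that $K$ retains. The sample sizes were 1000 and 2000. We ask how $N$ must grow with the system when one sample, such as a historical record, has to serve for all designs.

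Let $L(T)$ be the number of linear extensions of $T$. Write $\lg$ for the binary logarithm, and put

$$H(T)=n+\lg L(T).$$

For a tree $L(T)=n!/\prod_v n_v$, where $n_v$ counts the sites at or upstream of $v$ [11]. In this case $H(T)$ is within a factor 3 of $\sum_v\lg(2n/n_v)$. Its order is $n$ for a single stream, $n\lg 2k$ for $k$ equal streams meeting at $o$, and $n\lg n$ for a complete binary tree.

We prove three results.

1. For every system, the events (1.2) have Vapnik–Chervonenkis dimension of order $H(T)$ (Theorem 8).
2. Let $n\ge36$, let $p\ge0.8$ be fixed, and let $\varepsilon$ be small. In the worst case over distributions and costs, a sample of order $H(T)/\varepsilon^2$ is necessary and sufficient for finding an $\varepsilon$-solution, and also for estimating $h$ uniformly (Theorem 9). The lower bound holds for all methods. It uses discrete distributions with inflow at every site and, for the design problem, step costs.
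3. On suitable large trees with independent, identically distributed normal or gamma inputs, $h_N$ needs a sample of order $n\log n/\varepsilon^2$ to have expected uniform error $\varepsilon$, for small $\varepsilon$ (Theorem 12).

Sample size bounds for probabilistic constraints were given by LUEDTKE and AHMED [12] and by ALAMO, TEMPO and CAMACHO [1]. The system (1.2) can have exponentially many rows, and then the dimension bound of [1] is $O(n^2)$. If (1.1) is regarded as a neural network of depth $\ell$, the bound of BARTLETT, HARVEY, LIAW and MEHRABIAN [2] is $O(n\ell\log n)$. The superlinear lower bounds in [2] and in MAASS [13] use the freedom to choose weights, signs and architecture. Here all weights equal one, the events are translates of a single convex cone, and the network is prescribed.

For one convex cost function, CAMPI and GARATTI [4] show, under their regularity assumptions, that $O(n)$ observations suffice at fixed $p$ and $\varepsilon$. Our results show that this linear bound extends neither to general costs nor to the reliability function as a whole.

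## 2 Combinatorial properties of the retention condition

We begin with four known results. A class of events *shatters* a finite set if it cuts out all of its subsets. The Vapnik–Chervonenkis (VC) dimension of the class is the largest size of a shattered set. We write $\operatorname{vc}(T)$ for the VC dimension of the events (1.2), indexed by $K$. Relative entropy is denoted by $\mathrm{KL}$.

**THEOREM 1.** [7]. *For a countable class of events of VC dimension $d\ge1$, the expected supremum of the absolute differences between probabilities and relative frequencies in $N$ independent trials is at most $C\sqrt{d/N}$, where $C$ is an absolute constant.*

This applies to $\sup_K|h_N(K)-h(K)|$, because every $K$ can be approached from above by rational designs.

**THEOREM 2.** [15]. *A subset of $\{0,1\}^D$ with more than $\sum_{i\le s}\binom Di$ elements takes all possible patterns on some set of more than $s$ coordinates.*

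**THEOREM 3.** [16]. *The chain polytope $\{y\in\mathbb R^T: y\ge0,\ y(C)\le1\text{ for every chain }C\}$ has volume $L(T)/n!$.*

**THEOREM 4.** [3]. *Let $F$ be a function of $N$ variables that changes by at most $1/N$ when one variable is changed. If $P$ is a product distribution and $Q$ is any distribution, then $E_QF-E_PF\le\sqrt{\mathrm{KL}(Q\|P)/(2N)}$.*

Our upper bound labels the linearity regions of a convex piecewise linear function by their gradients. This device is familiar from tropical geometry, see [18].

**THEOREM 5.** *Given $N$ floods, at most $L(T)\binom{N+n}{n}$ subsets of them occur as the set retained by a design. Consequently $\operatorname{vc}(T)\le2\lg L(T)+4n$.*

PROOF. Let the floods be $x^1,\dots,x^N$. Adding a small positive vector to $K$ does not change the retained set. We may therefore assume that, for each $s$, a unique ideal $S_s$ maximizes $x^s(S)-K(S)$. The flood $x^s$ is retained exactly when $S_s=\emptyset$.

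We claim that $g=\sum_s1_{S_s}$ determines all the $S_s$. Suppose that another such design $K'$ has maximizers $S'_s$ with the same sum $g$. Then $\sum_sK(S_s)=\sum_sK(S_s')$, so maximality gives

$$\sum_sx^s(S_s)\ge\sum_sx^s(S'_s),$$

with strict inequality unless $S_s=S_s'$ for all $s$. The design $K'$ gives the opposite inequality, and the claim follows.

The function $g:T\to\{0,\dots,N\}$ is nonincreasing with respect to $\prec$. Hence it is nonincreasing along some linear extension. Each extension admits $\binom{N+n}n$ such functions, which proves the first assertion.

With $t=\sqrt2-1$ we have $\binom{N+n}n\le(1+t)^{N+n}t^{-n}\le2^{N/2}4^n$. If the floods are shattered, then $2^{N/2}\le4^nL(T)$. This is the second assertion. $\square$

For the lower bound we show that large antichains account for $\lg L(T)$. The proof starts from the volume estimate of KAHN and KIM [10]. The passage from intervals to layers is a variant of an idea of CARDINAL et al. [5].

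**THEOREM 6.** *Every system can be partitioned into antichains $A_1,A_2,\dots$ such that $u\prec v$ places $u$ in an earlier class than $v$, and*

$$\lg L(T)\le10n+2\sum_l|A_l|\lg|A_l|.$$

PROOF. Let $z$ maximize $\sum_v\log z_v$ on the chain polytope. By optimality, every $y$ in the polytope satisfies $\sum_vy_v/z_v\le n$. Put $\lambda_v=nz_v$. Comparing the volume of the polytope with that of this simplex, we obtain $L(T)\le\prod_v\lambda_v$ from Theorem 3.

Let $f(v)$ be the largest $\lambda$-weight of a chain whose greatest element is $v$. The intervals $(f(v)-\lambda_v,f(v)]$ lie in $(0,n]$. If $u\prec v$, the interval of $u$ lies entirely to the left of that of $v$.

Choose a point in each interval as follows. If $2^j\le\lambda_v<2^{j+1}$ for an integer $j\ge0$, say that $v$ has type $j$ and choose a multiple of $2^j$. If $\lambda_v<1$, choose any point. Sites with the same point form a class, and the classes are numbered from left to right. They are antichains in the required order.

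Let $A(v)$ be the class of $v$. Sites of type $j$ use at most $n2^{-j}$ points. Hence at most $n2^{-j/2}$ of them have $|A(v)|<2^{j/2}$, and the others satisfy $j\le2\lg|A(v)|$. Therefore

$$\sum_v\lg\lambda_v\le n+2\sum_v\lg|A(v)|+n\sum_{j\ge0}j2^{-j/2}.$$

The last series is less than 9, and the theorem follows. $\square$

## 3 The sample size required by problem (1.3)

We construct many designs of the same total capacity, together with pairs of floods that tell them apart. Each site will have a short list of standard sizes. In the main construction, the choice of one coordinate out of $q$ carries $\lg q$ bits. GILLIBERT, LACHMANN and MÜLLNER [8] use the same principle for boxes on a torus.

**THEOREM 7.** *Let $n\ge36$. There exist an integer $D\ge\max\{12,H(T)/126\}$, sets $\mathcal M_v\subset(0,\infty)$ of at most $n$ elements each, a number $B$, and nonnegative floods $x^*$ and $x^{j,0},x^{j,1}$ $(j=1,\dots,D)$ such that the set*

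$$W=\{K: K_v\in\mathcal M_v\text{ for all }v,\ K(T)=B\}$$

*has the following properties.*

(a) *Every $K\in W$ retains $x^*$, and $x^*(T)=B$.*

(b) *For each $j$, every $K\in W$ retains exactly one flood $x^{j,\sigma_j(K)}$ of the $j$th pair.*

(c) *The map $\sigma:W\to\{0,1\}^D$ is injective, and $|W|\ge2^{4D/5}$.*

PROOF. We may ignore signs. Adding one large constant to all sizes and all flood coordinates leaves (1.2) unchanged.

*Test floods.* Let $I$ be a nonempty ideal. Let $A$ be a set disjoint from $I$, possibly empty, such that $I\cup\{v\}$ is an ideal for every $v\in A$. Given numbers $z_0$ and $z_v$ $(v\in A)$, define

$$x_o=z_0-(|I|-1)\Lambda,\qquad x_v=\begin{cases}\Lambda,&v\in I\setminus\{o\},\\ z_v,&v\in A,\\ -\Lambda,&v\notin I\cup A.\end{cases}$$

Every nonempty ideal $S$ contains $o$, so the coefficient of $\Lambda$ in $x(S)$ is $-|I\setminus S|-|S\setminus(I\cup A)|$. If $K$ ranges over a finite set and $\Lambda$ is large, only ideals between $I$ and $I\cup A$ can violate (1.2). The flood is then retained if and only if

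$$z_0-K(I)+\sum_{v\in A}(z_v-K_v)^+\le0. \tag{3.1}$$

The choice $I=T$, $A=\emptyset$, $z_0=B$ gives $x^*$ and proves (a).

We now give two constructions. In both, the sizes are integers, called nominal sizes, perturbed by numbers denoted $\alpha$ and $\beta$. These numbers are chosen afresh for each block. They have absolute values below $1/(8n)$, and together with 1 they are linearly independent over the rationals. Sites outside the blocks have the single size 0.

For the pairs of floods below, the left side of (3.1) has nominal value $\pm1/2$. The perturbations change it by less than $1/4$, so they do not affect retention.

*First construction.* Cut a linear extension into $D_1=\lfloor n/3\rfloor$ consecutive blocks of three sites, leaving at most two sites at the end. Give the sites of a block the lists

$$\{2+\alpha,\ 1\},\qquad\{\beta,\ 2\},\qquad\{1-\alpha-\beta,\ 0\},$$

and put $B=3D_1$. By linear independence, $K(T)=B$ holds exactly when each block has nominal sizes $(2,0,1)$ or $(1,2,0)$.

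Let $I'$ and $I''$ be the initial segments ending at the first and the second site of block $j$. By (3.1), there are floods whose retention means, respectively,

$$K(I')\ge3(j-1)+\tfrac32,\qquad K(I'')\ge3(j-1)+\tfrac52 .$$

The sizes $(2,0,1)$ satisfy only the first condition, and $(1,2,0)$ only the second. Thus (b) and (c) hold with $D=D_1$.

*Second construction.* Take the classes of Theorem 6. In each class with $|A_l|\ge512$, choose a block $A$ of $2q$ sites, where $q=2^k$ is as large as possible. Then $k\ge8$. Label these sites $1,\dots,q,1',\dots,q'$, and set

$$\mathcal M_i=\{t+\alpha_{it}+\beta_t:\ t=1,\dots,q\},\qquad\mathcal M_{i'}=\{t-\alpha_{it}:\ t=1,\dots,q\}.$$

Let $B$ be the sum over the blocks of $q(q+1)+\sum_t\beta_t$.

In the equation $K(T)=B$, the coefficients of the $\alpha_{it}$ force $i$ and $i'$ to have the same nominal size. The coefficients of the $\beta_t$ force each nominal size to occur once among the sites $1,\dots,q$. Hence the members of $W$ correspond to choices of one permutation $\pi$ for each block, with nominal sizes $K_i=K_{i'}=\pi(i)$.

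Fix a block, and let $I$ be the union of the earlier classes. This ideal contains $o$, and the nominal value $\tau$ of $K(I)$ is the same throughout $W$. For $a\in\{1,\dots,q\}$ and $U\subseteq\{1,\dots,q\}$, put

$$z_i=a+1_U(i),\qquad z_{i'}=a-1_U(i),\qquad z_0=\tau-a(a-1)-\tfrac12 .$$

For integers $t$ we have

$$(a+1-t)^++(a-1-t)^+=2(a-t)^++1_{\{t=a\}}.$$

Since $2\sum_{t=1}^q(a-t)^+=a(a-1)$, the nominal value of the left side of (3.1) is

$$1_U(\pi^{-1}(a))-\tfrac12 .$$

For each $a$ and each of the $k$ binary positions, let $U$ consist of those $i$ for which $i-1$ has digit 1 in that position. The floods belonging to $U$ and to its complement form a pair satisfying (b).

These pairs reveal $\pi^{-1}$, so $\sigma$ is injective. Their number over all blocks is $D_2=\sum qk$. Since $\lg q!\ge q(k-1.45)\ge4qk/5$, property (c) holds with $D=D_2$.

*Choice between the constructions.* A class containing a block has $|A_l|<4q$, so $|A_l|\lg|A_l|\le4q(k+2)\le5qk$. Every other class has $\lg|A_l|\le9$. Using Theorem 6 and $D_1\ge n/4$, we find

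$$H(T)\le29n+10D_2\le116D_1+10D_2\le126\max\{D_1,D_2\}.$$

Also $D_1\ge12$. The construction with the larger $D$ therefore has all the required properties. $\square$

The binary entropy of $1/8$ is below $0.55$. Hence the standard bound for binomial sums gives

$$\sum_{i\le D/8}\binom Di\le2^{0.55D}\le2^{-D/4}|W|. \tag{3.2}$$

**THEOREM 8.** *For every system, $H(T)/1008\le\operatorname{vc}(T)\le4H(T)$.*

PROOF. The upper bound follows from Theorem 5. For $n\ge36$, Theorem 2 and (3.2) show that more than $D/8$ of the floods $x^{j,1}$ are shattered. For $n<36$ we have $H(T)<1008$ and $\operatorname{vc}(T)\ge1$. $\square$

A large VC dimension does not in itself make optimization difficult. The common total $B$ in Theorem 7 allows us to take this further step.

**THEOREM 9.** *There are absolute constants $c,C>0$ with the following properties. Let $T$ be a system with $n\ge36$, let $0.8\le p<1$, and let $0<\varepsilon\le(1-p)/8$.*

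(a) *Let $N\ge CH(T)/\varepsilon^2$. For every distribution, $\sup_K|h_N(K)-h(K)|\le\varepsilon/2$ with probability at least $2/3$. On this event, if (1.3) is feasible, a cheapest design within the bounds satisfying $h_N(K)\ge p-\varepsilon/2$ is an $\varepsilon$-solution.*

(b) *There are step costs $c_v$ and bounds $V_v$, depending only on $T$, for which the following holds. Suppose that a possibly randomized rule finds an $\varepsilon$-solution from $N$ independent floods with probability at least $2/3$, for every distribution of nonnegative floods that makes (1.3) feasible. Then*

$$N\ge c\,(1-p)\,H(T)/\varepsilon^2 .$$

*The same bound holds for any rule that, for every such distribution, estimates $h$ uniformly within $\varepsilon/2$ with probability at least $2/3$.*

PROOF. The first assertion of (a) follows from Theorems 1 and 5 and Markov's inequality. On that event, every feasible design satisfies the sample constraint, and every design satisfying the sample constraint has $h(K)\ge p-\varepsilon$. The minimum exists by compactness and semicontinuity. This proves (a).

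For (b), take the objects of Theorem 7. Let $V_v=\max\mathcal M_v$, and let $c_v(t)$ be the smallest member of $\mathcal M_v$ that is at least $t$. Put $\gamma=1-p$.

For $K^0\in W$, define a distribution $Q_{K^0}$ as follows. In each pair, the flood retained by $K^0$ has probability $(\gamma+8\varepsilon)/D$ and the other has probability $\gamma/D$. The remaining probability goes to $x^*$. We let the rule see the labels of the sampled floods, which can only help it.

Let $\operatorname{dist}(K,K^0)$ be the Hamming distance between $\sigma(K)$ and $\sigma(K^0)$. Under $Q_{K^0}$,

$$h(K)=p-8\varepsilon\operatorname{dist}(K,K^0)/D\qquad(K\in W). \tag{3.3}$$

In particular $K^0$ is feasible, and the optimal value is at most $B$.

Take an $\varepsilon$-solution and round its capacities up to standard sizes. This preserves the cost and does not lower the reliability. The resulting design $K$ has $K(T)\le B$. It retains $x^*$, since otherwise $h(K)\le2\gamma+8\varepsilon\le0.6<p-\varepsilon$. Applying (1.2) with $S=T$ gives $K(T)\ge B$. Hence $K\in W$, and (3.3) yields $\operatorname{dist}(K,K^0)\le D/8$.

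An estimate of $h$ within $\varepsilon/2$ also supplies such a $K$, namely its maximizer on $W$.

We finish with Fano's argument. Let $Q$ give probability $(\gamma+4\varepsilon)/D$ to each of the $2D$ paired floods, and the rest to $x^*$. Bounding relative entropy by the $\chi^2$ divergence, we get $\mathrm{KL}(Q_{K^0}\|Q)\le32\varepsilon^2/\gamma$.

Choose $K^0$ uniformly from $W$. Consider the event that the rule supplies a member of $W$ within distance $D/8$ of $K^0$. If the sample comes from $Q_{K^0}$, this event has probability at least $2/3$. If the sample comes from $Q$, independently of $K^0$, its probability is at most $2^{-D/4}$ by (3.2). Passing to the indicator of an event does not increase relative entropy. Therefore

$$\frac{32N\varepsilon^2}{\gamma}\ge\frac23\cdot\frac D4\log2-\log2\ge\frac D{12}\log2 .$$

Since $D\ge H(T)/126$, the proof is complete. $\square$

## 4 An example with independent inflows

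The distributions of Section 3 are far from the normal and gamma distributions of [14]. We now show that simulation meets the order $n\log n$ for these distributions too.

Let $\xi$ be a random variable such that $E\xi^4<\infty$ and $\xi^+$ is not almost surely constant. Throughout this section $T$ is a tree. Its terminal sites receive independent copies of $\xi$, and its other sites receive only overflow.

The example rests on an instability of (1.1). A reservoir whose capacity equals the mean of many arriving overflows enlarges small standardized differences between two designs. In the Gaussian limit, the mean square difference is multiplied by $\pi/(\pi-1)$. The same effect appears in the mean field theory of normalized neural networks of YANG et al. [17]. A recursion of the form (1.1) is also studied by DERRIDA and RETAUX [6].

We need the effect at a fixed branching number and for arbitrarily small differences. An additive normal approximation is not accurate enough for this, so part (b) of the next theorem has a separate proof.

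Call $(X,X')$ a *standard pair* if $X$ and $X'$ have the same distribution and

$$EX=0,\qquad EX^2=1,\qquad EX^4\le45,\qquad X\ge-1 .$$

For independent standard pairs $(X_i,X_i')$, $i=1,\dots,b$, put

$$Z=\frac1{\sqrt b}\sum_iX_i,\qquad Z'=\frac1{\sqrt b}\sum_iX'_i,\qquad d_i=E(X_i-X_i')^2 .$$

Then $d=E(Z-Z')^2$ is the average of the $d_i$, and the correlation of $Z$ and $Z'$ is $\rho=1-d/2$. Let $Y,Y'$ be $Z^+,Z'^+$ standardized to mean 0 and variance 1.

**THEOREM 10.** *There is an absolute constant $d_*\in(0,1]$ such that the following hold for all sufficiently large $b$, uniformly in the pairs.*

(a) *$(Y,Y')$ is a standard pair.*

(b) *$E(Y-Y')^2\ge\min\{4d/3,\ d_*\}$.*

(c) *$|EYY'|\le\psi(|\rho|)+o(1)$ as $b\to\infty$, where $\psi(t)=(3t+t^2)/4$.*

PROOF. Along any sequence with $b\to\infty$ and $\rho$ convergent, Lyapunov's theorem shows that $(Z,Z')$ tends in law to a normal pair. Since $EZ^4\le3+45/b$, expectations of continuous functions of at most quadratic growth converge. So do probabilities of quadrants. A subsequence argument makes these approximations uniform.

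In particular $EZ^+\to(2\pi)^{-1/2}$ and $\operatorname{Var}Z^+\to\frac12-\frac1{2\pi}=0.3408\ldots$. For large $b$ we thus have

$$0.39\le EZ^+\le0.41,\qquad\tfrac13\le\operatorname{Var}Z^+\le0.35,\qquad EZ^4\le4. \tag{4.1}$$

It follows that $Y\ge-1$ and $EY^4\le9\,(EZ^4+(EZ^+)^4)\le45$. This proves (a).

For a normal pair with correlation $\rho$, the Hermite expansion gives the correlation of the positive parts as $\kappa(\rho)=\sum_{k\ge1}a_k\rho^k$. Here $a_k\ge0$, $\sum_ka_k=1$, and $a_1=\pi/(2\pi-2)<3/4$. Hence $|\kappa(\rho)|\le\psi(|\rho|)$, which proves (c).

The function $\kappa$ is continuous and is less than 1 on $[-1,1)$. For any fixed $d_0>0$, it follows that $E(Y-Y')^2$ is bounded away from zero when $d\ge d_0$ and $b$ is large. To prove (b), it remains to obtain the factor $4/3$ when $d$ is below an absolute constant.

Fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that vanishes outside the positive quadrant and equals 1 when both arguments are at least $0.01$. Choose it so that its partial derivatives of orders up to four are bounded by a constant $C_0$. With $\Delta_i=X_i-X_i'$,

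$$E(Z^+-Z'^+)^2\ge E\big[(Z-Z')^2\chi(Z,Z')\big]=\frac1b\sum_{i,j}E\big[\Delta_i\Delta_j\chi(Z,Z')\big]. \tag{4.2}$$

*Diagonal terms.* Let $Z_{-i},Z'_{-i}$ be the sums with the $i$th term omitted, and let $b\ge10^4$. Since $X_i,X_i'\ge-1$, we have $\chi(Z,Z')=1$ whenever

$$Z_{-i}\ge0.03\quad\text{and}\quad|Z_{-i}-Z'_{-i}|\le0.01 .$$

This event is independent of $\Delta_i$. By the normal approximation and Chebyshev's inequality, its probability is at least $0.48-10^4d$ for large $b$. The diagonal terms therefore contribute at least $(0.48-10^4d)\,d$ to (4.2).

*Off-diagonal terms.* The equality of the marginal distributions gives

$$E\Delta_i=0,\qquad E\Delta_iX_i=d_i/2,\qquad E\Delta_iX_i'=-d_i/2 .$$

Put $\zeta_i=(X_i,X_i')/\sqrt b$. Suppose that $f$ has first and second partial derivatives bounded by $C_1$. Its first order Taylor expansion at the origin, evaluated at $\zeta_i$, has remainder at most $C_1(X_i^2+X_i'^2)/b$ in absolute value. The three identities and the Cauchy–Schwarz inequality give

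$$|E\Delta_if(\zeta_i)|\le C_1e_i,\qquad\text{where}\quad e_i=\frac{d_i}{\sqrt b}+\frac{14\sqrt{d_i}}{b}. \tag{4.3}$$

For $i\ne j$, condition on $R=\sum_{k\ne i,j}\zeta_k$ and put $f(z)=E[\Delta_j\chi(R+z+\zeta_j)\mid R]$. Apply (4.3) with index $j$ to the first and second partial derivatives of $\chi$. This shows that the corresponding derivatives of $f$ are bounded by $C_0e_j$. Applying (4.3) to $f$ then gives

$$|E\Delta_i\Delta_j\chi(Z,Z')|\le C_0e_ie_j .$$

The total off-diagonal contribution to (4.2) is therefore at most, in absolute value,

$$\frac{C_0}b\Big(\sum_ie_i\Big)^2\le C_0\big(d+14\sqrt{d/b}\big)^2\le2C_0\,d\,(d+196/b).$$

Thus $E(Z^+-Z'^+)^2\ge0.47d$ whenever $d$ and $1/b$ are below suitable absolute constants. Dividing by $\operatorname{Var}Z^+\le0.35$ completes the proof of (b). $\square$

**THEOREM 11.** *Let $0<p<1$ and $\eta>0$. There is a constant $c=c(p,\eta)>0$ such that, for every $n\ge n_0(\xi,p,\eta)$, some tree with at most $n$ sites has $M\ge n^{cn}$ designs with the following properties.*

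(a) *The designs differ only by permutations of the terminal capacities.*

(b) *They have the same reliability $p_0$, and $|p_0-p|\le\eta$.*

(c) *Any two of them both retain the flood with probability at most $p_0^2+\eta$.*

PROOF. *The constants.* Let $\Phi$ be the standard normal distribution function. Choose $\rho_*>0$ so that two standard normal variables, jointly normal with correlation at most $\rho_*$ in absolute value, are both at most $\Phi^{-1}(p)$ with probability at most $p^2+\eta/2$.

The iterates of $\psi$ tend to zero on $[0,1)$. Choose $J$ so that the $J$th iterate at $1-d_*/4$ is less than $\rho_*$. Then fix $b$ sufficiently large in terms of $p$, $\eta$, $\rho_*$ and $J$. The remaining parameter $r$ will tend to infinity. Put

$$\ell=\lceil4\log r/\log(4/3)\rceil,\qquad m=b^\ell .$$

*The tree.* A *group* consists of $r$ terminal sites feeding one collecting site. A *basin* is a complete $b$-ary tree of height $\ell$ whose $m$ leaves are the collecting sites of groups. The whole system is a complete $b$-ary tree of height $J+1$ whose leaves are the outlets of basins.

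*The designs.* Choose $0\le s_0<s_1$ such that $\mathbb P(\xi\le s_0)>0$ and $\mathbb P(\xi\ge s_1)>0$. Put

$$t_i=s_0+(s_1-s_0)\frac i{2r},\qquad i=1,\dots,r.$$

The terminal capacities of a group are $t_{\pi(1)},\dots,t_{\pi(r)}$ for a permutation $\pi$. A design is specified by a word of $m$ permutations, and the same word is used in every basin.

Each nonterminal site other than $o$ has capacity equal to the mean of the water arriving there. The capacity of $o$ is the mean of its arriving water plus $\Phi^{-1}(p)$ standard deviations. By (4.1) this mean is at least $0.6\sqrt b$ standard deviations, so the capacity is positive for large $b$.

The water arriving at a collecting site has a distribution that does not depend on $\pi$. By induction the same is true at every later site. Hence the nonterminal capacities and the reliability do not depend on the word.

*One group.* Let $G=\sum_i(x_i-t_{\pi(i)})^+$ and $\mu=EG$. Define $G'$ from the same inflows and a permutation $\pi'$. The summands have bounded fourth moments, and their variances are bounded away from zero. Thus $\operatorname{Var}G$ has order $r$, and the standardized $G$ is asymptotically normal with fourth moment tending to 3. As in (4.1), the standardized overflows $(G-\mu)^+$ and $(G'-\mu)^+$ form a standard pair for large $r$.

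Suppose that $\pi(i)\ne\pi'(i)$, and omit the $i$th summands from $G$ and $G'$. Each remaining sum is at least $\mu$ with probability tending to $1/2$, uniformly in $i$ and the permutations. Both events are increasing in the inflows. By Harris's inequality [9], their intersection has probability at least $1/5$ for large $r$.

Condition on the other inflows, within this intersection. The difference of the two overflows is then a constant plus

$$(x_i-t_{\pi(i)})^+-(x_i-t_{\pi'(i)})^+ .$$

This expression is zero for $x_i\le s_0$, and its absolute value is at least $(s_1-s_0)/(2r)$ for $x_i\ge s_1$. Its variance is therefore at least a positive constant times $r^{-2}$. The overflows have variance $O(r)$. Hence, for large $r$, the standardized overflows have mean square difference at least $r^{-4}\ge(3/4)^\ell$.

*One basin.* Compare two designs on the same flood. Consider a site $j$ levels downstream of the collecting sites. Suppose that the two words differ in a fraction $\varphi$ of the groups draining through it. We claim that its standardized overflows have mean square difference at least

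$$\varphi\,(3/4)^{\ell-j}d_* .$$

The case $j=0$ has just been proved. For the induction step, note that the fraction at a site is the average of the fractions at its $b$ tributaries. The claimed bound never exceeds $d_*$, so Theorem 10(a) and (b) give the step.

Suppose now that the words differ in at least $m/2$ places. The two overflows at the outlet of a basin then have correlation at most $1-d_*/4$. This correlation is nonnegative by Harris's inequality.

*The whole system.* All basins produce pairs with the same joint distribution. Applying Theorem 10(c) $J$ times, we find that the two amounts arriving at $o$ have correlation at most $\rho_*$ in absolute value. Retention means that the standardized amount is at most $\Phi^{-1}(p)$. The normal approximation now gives (b) and (c), by the choice of $b$.

*The number of designs.* At most $2^m(r!)^{m/2}$ words differ from a given word in fewer than $m/2$ places. Greedy selection therefore yields

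$$M\ge2^{-m}(r!)^{m/2}$$

words at mutual distances at least $m/2$.

The number of sites is at most $n_r=(r+2)b^{J+1}m$. We have $\log n_r=O(\log r)$, and $n_{r+1}\le2b\,n_r$ for large $r$. Choose the largest $r$ with $n_r\le n$. Then $mr$ has order $n$ and $\log r$ has order $\log n$, so $\log M\ge cn\log n$. $\square$

**THEOREM 12.** *Let the terminal inflows be independent copies of $\xi$, where $E\xi^4<\infty$ and $\xi^+$ is not almost surely constant.*

(a) *There is an absolute constant $c>0$ such that, for every $n\ge n_0(\xi)$, some tree with at most $n$ sites satisfies*

$$E\sup_K\big(h_N(K)-h(K)\big)\ge c\min\Big\{1,\sqrt{\frac{n\log n}N}\Big\}\qquad\text{for all }N\ge1 .$$

(b) *For each $0<\delta<1$ there is $c_\delta>0$ such that, for every $n\ge n_0(\xi,\delta)$, some tree with at most $n$ sites has the following property. If $N\le c_\delta n\log n$, then with probability at least $1-\delta$ there is a design with*

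$$h(K)\le\delta\qquad\text{and}\qquad h_N(K)\ge1-\delta .$$

PROOF. Take the designs $K^1,\dots,K^M$ of Theorem 11, and let $R_j$ be the event that $K^j$ retains the flood. Put

$$F=\max_jh_N(K^j),\qquad\theta=\min\Big\{1,\sqrt{\frac{p_0\log M}{2N}}\Big\}.$$

Let $P$ be the distribution of one flood. Let $P_j$ have density $1-\theta+\theta1_{R_j}/p_0$ with respect to $P$, and let $Q=M^{-1}\sum_jP_j^N$. Since $P_j(R_j)=p_0+\theta(1-p_0)$, we have

$$E_QF\ge p_0+\theta(1-p_0).$$

Separating the diagonal terms and using Theorem 11(c), we obtain

$$E\Big(\frac{dQ}{dP^N}\Big)^2=\frac1{M^2}\sum_{j,k}\Big(1+\theta^2\,\frac{P(R_j\cap R_k)-p_0^2}{p_0^2}\Big)^N\le\exp\Big(\frac{N\theta^2\eta}{p_0^2}\Big)+\frac1M\exp\Big(\frac{N\theta^2}{p_0}\Big).$$

The last term is at most $M^{-1/2}$. For large $n$ we have $N\theta^2\ge1$ and $M^{-1/2}\le\eta/p_0^2$. Relative entropy is at most the logarithm of this second moment, so

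$$\mathrm{KL}(Q\|P^N)\le2N\theta^2\eta/p_0^2 .$$

Theorem 4 now gives

$$EF\ge p_0+\theta\big(1-p_0-\sqrt\eta/p_0\big). \tag{4.4}$$

For (a), take $p=1/2$ and $\eta=1/100$. Then $EF-p_0\ge\theta/4$, and the bound on $M$ gives the assertion.

For (b), take $p=\delta/2$ and $\eta=\delta^6/16$, so that $\delta/4\le p_0\le\delta$. If $N\le(\delta/8)\log M$, then $\theta=1$, and (4.4) gives $E(1-F)\le\delta^2$. Markov's inequality completes the proof. $\square$

Since $H(T)\le n+\lg n!$, Theorems 1 and 5 show that the order in Theorem 12(a) is the largest possible for any system and any distribution. The example includes normal inputs, for which $h$ is logconcave and continuously differentiable by [14]. These properties therefore do not improve the worst case order of the uniform simulation error.

Theorem 12 concerns a common sample. It does not apply when a chosen design is checked on fresh floods. Its constants are also far too small to say anything about the five-reservoir computations of [14].
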